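# On the Accuracy of the Working-Set Approximation for Caches with Object Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cache in which several proxies each run an LRU-list, and the length of an object is split equally among the lists that hold it. Kesidis et al. proposed a working-set approximation for this system and tested it numerically. For any number of proxies and any stationary requests that are independent across objects, we prove that the lists lie, with high probability, between the working sets computed for perturbed allocations.

Under Poisson requests and a turnover condition, which bounds the number of proxies, we show that every hit probability is approximated within $O(\min\{RL/B,\sqrt{L/B}\})$. Here $B$ is the total allocation, $R$ is the ratio of the largest to the smallest predicted eviction time, and $L$ is logarithmic in the number of requests per longest eviction time. A two-proxy example attains this bound up to a logarithmic factor for all large $R$. In that example, an extreme imbalance of request rates takes away the slow proxy's entire gain from sharing. Under the same conditions, and when $L/B$ is small, we also bound the size of eviction ripples and give a headroom that removes them with high probability.

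## 1. Introduction

Tenants of an edge cache often want the same content. Storing one copy and dividing its cost lets the operator sell more cache service than it has memory. To do this safely, the operator must be able to predict the hit probabilities that a given allocation will deliver.

Kesidis, Alfares, Li, Urgaonkar, Kandemir and Konstantopoulos [1] studied such a system. Each of $J$ proxies has an allocation $b_i$ and its own Least Recently Used (LRU) list. An object held in $m$ lists is charged to each at $1/m$ of its length. When one list drops the object, the others pay more and may have to evict in turn. These are *ripple* evictions.

The authors of [1] proposed $J$ nonlinear equations for the eviction times of the lists, and from them an approximation of the hit probabilities. They found it accurate in simulations with three or more proxies, but about 30% too low with two. They suggested using it for overbooking. They also suggested giving each list some headroom to suppress ripples, and left the evaluation of that idea to later work.

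The usual analysis of LRU does not apply here. An ordinary LRU cache holds a set determined by the current recency order. Under object sharing, the capacity of each list depends on all the others. Moreover, an object evicted while charges were high is not restored when they fall. So the state depends on the history of the charges. We show that this dependence can be the dominant source of error.

**Summary Contributions:**

- We bound the lists from both sides by deterministic-window working sets, for any $J$ and any stationary request streams that are independent across objects (Theorem 4.2). Under the Independent Reference Model (IRM), this determines how far the cache can be overbooked, up to an explicit margin (Proposition 4.3).
- Under the IRM, with a turnover parameter $\kappa\ge J$ bounded, every hit probability is approximated within $O(D/B)$, where $D=\min\{RL,\sqrt{BL}\}$. If also $L/B$ is small, then with high probability a request evicts total length $O(L)$, and headroom $O(D)$ removes ripple evictions (Theorem 5.1). Proposition 5.2 checks the hypotheses for Zipf workloads with comparable allocations and request rates.
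- The dependence on $R$ is real, although the predicted hit probabilities do not change when a proxy is sped up. For two proxies with uniform popularities and $R$ above a constant, we give a lower bound that matches within a factor $O(\log B)$. In that family the approximation is asymptotically exact if and only if $\log R=o(B)$ (Theorem 6.1).

Section 2 reviews earlier work. Section 3 defines the system and proves a comparison principle. Section 4 treats general requests and overbooking. Sections 5 and 6 give the upper and lower bounds on the error, and Section 7 lists what remains open.

## 2. Related prior work

The working-set approximation for one LRU cache goes back to Denning and Schwartz [3] and Fagin [4]; see also [5], [6]. Jiang, Nain and Towsley [7] prove it asymptotically exact for independent stationary streams. Under regularity conditions they obtain the rate $O(\sqrt{\log B/B})$. Olmos, Graham and Simonian [8] give an asymptotic expansion for one cache under Poisson cluster traffic. There are related analyses of several flows pooled in one list [9], of layered objects [10], and of multi-list policies [11]. In these models each list has a fixed capacity, and an object's charge does not depend on other lists.

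Equal splitting of the cost of cached objects is used in FairRide [2], which studies incentives. The dynamics and equations analyzed here are those of [1]. That paper proves that sharing never lowers a proxy's hit rate. We know of no earlier error bound for its approximation.

Several of our tools adapt known ideas. Proposition 3.1(a) reflects the cross-monotonicity of equal cost shares [12]. Proposition 3.1(b) is a least action principle of the kind used for sandpiles [13]. The contraction in Section 5 is modeled on the one for reflection in an orthant [14]. Replacing one input by an independent copy is a standard device [15].

## 3. Object sharing and a comparison principle

There are $N$ objects, with lengths $\ell_k\in(0,1]$. Proxy $i\in[J]$ has allocation $b_i\ge1$, and $B=\sum_i b_i$. For sets of objects $S=(S_1,\dots,S_J)$, let $\mathcal P(k)=\{j:k\in S_j\}$. The *charge* of proxy $i$ is
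$$c_i(S)=\sum_{k\in S_i}\frac{\ell_k}{|\mathcal P(k)|}.\tag{1}$$
The charges add up to the length of $\bigcup_iS_i$. Inequalities between vectors are coordinatewise.

Fix a *headroom* $H\ge0$. When proxy $i$ requests an object, the object goes to the head of list $i$. If it was already in that list, the request is a hit. Otherwise it is a miss. Then, for as long as some list is over its threshold, one such list evicts its tail. The threshold is $b_i$ for list $i$ and $b_j+H$ for each list $j\ne i$. The evicting list is chosen by any fixed deterministic rule. An eviction by $j\neq i$ is a *ripple eviction*.

The case $H=0$ is the basic system of [1], and $H>0$ is its proposal for reducing ripples. The following properties are immediate.

- **(P1)** List $j$ evicts only when $c_j>b_j$. After each request, $c_j\le b_j+H$.
- **(P2)** After a request during which list $j$ evicted, $c_j>b_j-1$. If it made a ripple eviction, $c_j>b_j+H-1$.
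- **(P3)** After a miss by proxy $i$, $c_i\le b_i$.

For (P2), note that the last eviction by $j$ lowers $c_j$ by at most 1, and evictions by other lists cannot lower it.

The requests for each object form a stationary point process on $\mathbb R$ of finite rate, marked by the requesting proxy. These processes are independent across objects, and no two requests are simultaneous. Requests for the same object may be correlated in time and across proxies. The total rate is $\Lambda$. Under the *IRM*, proxy $i$ requests object $k$ according to a Poisson process of rate $\lambda_{i,k}>0$, and all these processes are independent.

The cache starts at time 0 in any fixed state with $c_j\le b_j+H$ for all $j$. Let $S(r)$ be the contents of the lists at time $r$, after any request at $r$ has been processed. Under the IRM, the hit probability at time $s$ is $h_{i,k}=\mathbb P(k\in S_i(s))$. Our upper bounds on the error are uniform in the initial state, so they also hold in steady state.

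Let $V_i(I)$ be the set of objects that proxy $i$ requests during the interval $I$. For $w\in[0,\infty)^J$, let $c(r,w)$ be the charge vector of the *working sets* $V_i((r-w_i,r])$.

The *stamp* of an object in list $i$ is the time of its latest request by $i$, or 0 if there has been none since time 0. The *cutoff* $\sigma_i(r)$ is the stamp of the last object evicted from list $i$ by time $r$, or 0 if there is none. The *window* is $W_i(r)=r-\sigma_i(r)$. Cutoffs never decrease, and
$$S_i(r)\supseteq V_i((\sigma_i(r),r]),\quad\text{with equality if }\sigma_i(r)>0.\tag{2}$$
This also holds between the evictions caused by one request.

**Proposition 3.1.**

(a) For $G\subseteq[J]$, the sum $c_G=\sum_{i\in G}c_i$ is nondecreasing in $S_i$ for $i\in G$ and nonincreasing in $S_j$ for $j\notin G$.

(b) Let $\gamma:[u,s]\to[0,\infty)^J$ be nondecreasing, with $\gamma_i(r)\le r$ and $\sigma(u)\le\gamma(u)$. Suppose that the sets $V_i((\gamma_i(r),r])$ have charge vector at most $b$ at every request time $r\in(u,s]$. Then $\sigma\le\gamma$ on $[u,s]$.

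(c) Suppose that, for every $i$, one of the sets $K_i$ and $S_i(r)$ contains the other, and $c_i(K)>b_i+H$. Then $S_i(r)\subsetneq K_i$ for every $i$. In particular, if $r\ge\max_i w_i$ and $c_i(r,w)>b_i+H$ for every $i$, then $W_i(r)<w_i$ for every $i$.

**Proof:** (a) A cached object $k$ contributes $\ell_k|\mathcal P(k)\cap G|/|\mathcal P(k)|$ to $c_G$, and any other object contributes 0.

(b) Consider the first eviction, say by list $i$ at time $r$, of an object with stamp greater than $\gamma_i(r)$. Put $K_j=V_j((\gamma_j(r),r])$. Just before this eviction, $S_j\supseteq K_j$ for all $j$ by (2). Since the evicted object is the tail of list $i$, also $S_i\subseteq K_i$. By (a), $c_i(S)\le c_i(K)\le b_i$, which contradicts (P1).

(c) Let $G=\{i:S_i(r)\supseteq K_i\}$. If $G$ is nonempty, then (a) gives $c_G(S(r))\ge c_G(K)>\sum_{i\in G}(b_i+H)$, which contradicts (P1). The last claim follows from (2). ∎

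## 4. Working-set bounds for the LRU-lists

### 4.1 Existence and uniqueness of the approximation

Let $\bar c(w)=\mathbb E\,c(r,w)$, which does not depend on $r$. Under the IRM,
$$\bar c_i(w)=\sum_k\ell_k\,(1-e^{-\lambda_{i,k}w_i})\;\mathbb E\frac1{1+\sum_{j\ne i}Z_{j,k}},$$
where the $Z_{j,k}$ are independent Bernoulli variables with means $1-e^{-\lambda_{j,k}w_j}$. The approximation of [1] is
$$\bar c(t)=b,\qquad \hat h_{i,k}=1-e^{-\lambda_{i,k}t_i}.\tag{3}$$
Since the charges add up to the length of the union,
$$\sum_i\bar c_i(w)=\sum_k\ell_k\left(1-e^{-\sum_j\lambda_{j,k}w_j}\right).\tag{4}$$

Existence and uniqueness of $t$ are stated in [1] for $\max_i b_i<J^{-1}\sum_k\ell_k$. The uniqueness argument there treats each unknown with the others held fixed, so we give a separate proof. It also gives the exact condition.

**Proposition 4.1.** Under the IRM, for any positive vector $b$, equation (3) has a solution $t\in(0,\infty)^J$ if and only if $\sum_ib_i<\sum_k\ell_k$. The solution $t(b)$ is unique and nondecreasing in $b$.

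**Proof:** Necessity follows from (4). Conversely, the set $\{w\ge0:\bar c(w)\le b\}$ contains 0, is closed, and is bounded by (4). By Proposition 3.1(a) it is closed under coordinatewise maxima. So it has a greatest element $t$, which is nondecreasing in $b$.

If $\bar c_i(t)<b_i$, we could raise $t_i$ slightly and stay in the set. Hence $\bar c(t)=b$, and in particular every $t_i>0$. Any other solution is at most $t$ and gives the same value to (4). Since (4) is strictly increasing in each coordinate, that solution equals $t$. ∎

### 4.2 Bounds for general request streams

We use the following standard inequalities [15]. If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then
$$\mathbb P\big(X>\mu+\sqrt{2\mu y}+y\big)\le e^{-y},\qquad \mathbb P\big(X<\mu-\sqrt{2\mu y}\big)\le e^{-y}.\tag{5}$$
Fix $y\ge1$ and put $\Delta(z)=3\sqrt{zy}+4y$.

**Theorem 4.2.** Let the requests be stationary and independent across objects, as in Section 3. Let $w\in(0,\infty)^J$ and $T_w=\sum_iw_i$.

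(a) If $\bar c_i(w)\le b_i-\Delta(b_i)$ for all $i$, and $T_w\le s\le s'$, then
$$\mathbb P\big(W(r)\ge w\text{ for all }r\in[s,s']\big)\ge1-J\Lambda(T_w+s'-s)e^{-y}.$$

(b) If $\bar c_i(w)\ge b_i+H+\Delta(b_i+H)$ for all $i$, and $s\ge\max_iw_i$, then
$$\mathbb P\big(W_i(s)<w_i\text{ for all }i\big)\ge1-Je^{-y}.$$

**Proof:** (a) We first build a path $z$ from 0 to $w$ along which $\bar c_i(z)\le\bar c_i(w)+1$ for all $i$. Choose an integer $n\ge\Lambda T_w$. The path raises one coordinate $i$ at a time, at unit speed, by the amount $w_i/n$.

Suppose it has reached $z\ne w$, and let $G=\{i:z_i<w_i\}$. By Proposition 3.1(a), $\sum_{i\in G}\bar c_i(z)\le\sum_{i\in G}\bar c_i(w)$. So some $i\in G$ has $\bar c_i(z)\le\bar c_i(w)$. Raise that coordinate. This increases $\bar c_i$ by at most $\Lambda w_i/n\le1$ and increases no other mean charge. The path reaches $w$ after total time $T_w$.

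Run the path during $[s-T_w,s]$ and keep $z(r)=w$ afterwards. Then $\gamma_i(r)=r-z_i(r)$ is nondecreasing, and $\sigma\le\gamma$ at time $s-T_w$. By Proposition 3.1(b), it suffices that $c(r,z(r))\le b$ at every request time $r\in(s-T_w,s']$.

If this fails at a request for object $k$, then for some $i$ the objects other than $k$ contribute more than $b_i-1$ to $c_i(r,z(r))$. For fixed $r$ and $i$, this has probability at most $e^{-y}$ by (5). These contributions are independent of the requests for $k$. Integrating over those requests and summing over $k$ and $i$, the expected number of failures is at most $J\Lambda(T_w+s'-s)e^{-y}$.

(b) If $\mu\ge z+\Delta(z)$, then $\mu-\sqrt{2\mu y}>z$. So by (5), all $J$ inequalities $c_i(s,w)>b_i+H$ hold with probability at least $1-Je^{-y}$. Apply Proposition 3.1(c). ∎

For example, take the IRM with $H=0$, and let $b_i^\pm=b_i\pm\Delta(b_i)$. Suppose $b^-$ is positive and $\sum_ib_i^+<\sum_k\ell_k$. Write $T=\sum_it_i(b)$. Then, at all times $s\ge\sum_it_i(b^+)$,
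$$\hat h_{i,k}(b^-)-J\Lambda Te^{-y}\ \le\ h_{i,k}\ \le\ \hat h_{i,k}(b^+)+Je^{-y}.\tag{6}$$
No condition on the popularities is needed. Taking $y$ of order $\log(J\Lambda T)$ shows that the number of proxies affects the margins only through a logarithm.

### 4.3 Discussion: how far the cache can be overbooked

In [1], proxy $i$ is promised the service of a dedicated LRU cache of size $b_i^*$. We require that its list contain everything that such a cache would hold.

Assume the IRM. Let $\Delta_i=\Delta(b_i^*)$, and suppose $\Delta_i<b_i^*<\sum_k\ell_k-\Delta_i$. Let $w_i^-,w_i^*,w_i^+$ be the values of $w$ at which $\sum_k\ell_k(1-e^{-\lambda_{i,k}w})$ equals $b_i^*-\Delta_i$, $b_i^*$ and $b_i^*+\Delta_i$ respectively. Put
$$B^*=\sum_k\ell_k\left(1-e^{-\sum_j\lambda_{j,k}w_j^*}\right),\qquad \delta=J(1+\Lambda T_{w^+})e^{-y}.$$

**Proposition 4.3.** Under these assumptions, the allocations $b_i=\bar c_i(w^+)+2\Delta_i$ have total at most $B^*+3\sum_i\Delta_i$. At any time $s\ge T_{w^+}$, each of the following has probability at least $1-\delta$.

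(a) Every list contains the contents of the corresponding dedicated cache.

(b) The union of the dedicated caches has length at least $B^*-2\sum_i\Delta_i$.

**Proof:** Passing from $w^*$ to $w^\pm$ changes (4) by at most $\sum_i\Delta_i$. This gives the bound on the total.

Since $b_i\le b_i^*+3\Delta_i\le4b_i^*$, we have $\Delta(b_i)\le2\Delta_i$. So Theorem 4.2(a) applies to the shared system with $w=w^+$. Theorem 4.2(b), with one proxy and no headroom, places each dedicated cache inside its working set for $w_i^+$. This proves (a).

Theorem 4.2(a), with one proxy, shows that each dedicated cache contains its working set for $w_i^-$. The union of these working sets has mean length between $B^*-\sum_i\Delta_i$ and $\sum_ib_i^*$. Now (5) proves (b). ∎

By (b), no storage scheme can keep this promise with much less memory than $B^*$. Computing the allocations requires only $J$ scalar equations.

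## 5. Approximation error and ripple evictions under the IRM

### 5.1 The main bound

Assume the IRM and $B<\sum_k\ell_k$. Let $t$ solve (3), and put $a_{i,k}=\lambda_{i,k}t_i$ and $T=\sum_it_i$. Define
$$R=\frac{t_{\max}}{t_{\min}},\qquad L=\log(2+\Lambda T),\qquad D=\min\{RL,\sqrt{BL}\},$$
$$\varphi_j=\sum_k\ell_k\,a_{j,k}\,e^{-\sum_ia_{i,k}},\qquad \kappa=\frac B{\min_j\varphi_j}.\tag{7}$$

In the approximation, $\varphi_j$ is the volume of proxy $j$'s requests for objects held in no list, during one of its eviction times. So bounded $\kappa$ means that each proxy turns over a fixed fraction of the cache on its own time scale. Since $ae^{-a}\le1-e^{-a}$, we have $\varphi_j\le b_j$, and hence $J\le\kappa$.

**Theorem 5.1.** For every $\kappa_0$ there are constants $\varepsilon_0,C>0$ with the following property. Assume the IRM, $B<\sum_k\ell_k$, $\kappa\le\kappa_0$, $L\le\varepsilon_0B$ and $H\le\varepsilon_0B$. Let $s\ge CLT$.

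(a) For every object $k$, the joint law of the indicators of $k\in S_i(s)$, $i\in[J]$, is within total variation distance $CD/B$ of that of independent Bernoulli variables with means $\hat h_{i,k}$. In particular,
$$\max_{i,k}|h_{i,k}-\hat h_{i,k}|\le C\min\left\{\frac{RL}B,\sqrt{\frac LB}\right\}.$$

Moreover, with probability at least $1-B^{-4}$, the following hold throughout $[s-T,s]$.

(b) Every charge satisfies $|c_i-b_i|\le CD$. If $H\ge CD+1$, there is no ripple eviction.

(c) If $H=0$, the evictions caused by any one request have total length at most $CL$.

If $L>\varepsilon_0B$, the bound in (a) holds trivially once $C\ge 1/\varepsilon_0$.

**Proof:** Implied constants depend only on $\kappa_0$. We choose $\varepsilon_0\le1$ after the auxiliary constants $\rho,C_1,C_2$ below. Put $M=e^L$. Since $b_i\le\Lambda t_i$, we have $M\ge B\ge1/\varepsilon_0$, so $M$ is large. Also $1\le L\le D\le\sqrt{\varepsilon_0}B$. We write $|z|=\max_i|z_i|$, $tx=(t_1x_1,\dots,t_Jx_J)$ and $\mathbf 1=(1,\dots,1)$.

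*Step 1: the Jacobian.* Let $F(x)=\bar c(tx)$. On $[1/2,2]$, the first two derivatives of $x\mapsto1-e^{-ax}$ are $O(1-e^{-a})$, uniformly in $a>0$. By (4), $\sum_k\ell_k\hat h_{j,k}\le B$ for each $j$. The mean share of an object is multilinear in its $J$ membership probabilities. So the first and second derivatives of $F$ are $O(B)$ on $[1/2,2]^J$.

Let $A=F'(\mathbf 1)$. Its off-diagonal entries are nonpositive by Proposition 3.1(a). Differentiating (4) shows that column $j$ sums to $\varphi_j>0$. So $A$ is strictly diagonally dominant by columns, and the Neumann series gives $A^{-1}\ge0$. From $\varphi^{\mathsf T}A^{-1}=\mathbf 1^{\mathsf T}$, the entries of $A^{-1}$ are at most $\kappa/B$.

Put $v=BA^{-1}\mathbf 1$. Then $v_i\le\kappa J$ and
$$A_{ii}v_i=B+\sum_{j\ne i}|A_{ij}|v_j\ge B.$$
Hence $v_i$ and $1/v_i$ are $O(1)$. Define
$$\|z\|=\max_i\frac{|z_i|}{v_i},\qquad \alpha=\min_i\frac B{A_{ii}v_i}.$$
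Then $\alpha\le1$, $1/\alpha=O(1)$ and $\|A^{-1}z\|\le|z|/B$. For every vector $z$ we have $A_{ii}z_i\le(Az)_i+(A_{ii}v_i-B)\|z\|$, and so
$$z_i/v_i\le(1-\alpha)\|z\|+(Az)_i^+/B.\tag{8}$$

*Step 2: uniform fluctuation bounds.* Let $n=\lceil2L/\alpha\rceil$ and $\mathcal T=[s-(n+2)T,s]$. For $C$ large, $\mathcal T$ begins after time $2T$.

A *frame* $I$ is a vector of intervals $I_j=(r_j-t_jx_j,r_j]$ with $r_j\in\mathcal T$ and $x\in[2/3,3/2]^J$. Let $c(I)$ be the charge vector of the sets $V_j(I_j)$, and let $\xi(I)=c(I)-F(x)$. For two frames, put $d=\min\{1,\max_j|I_j\triangle I_j'|/t_j\}$. We claim that, with probability $1-O(LM^{-7})$, all frames satisfy
$$|\xi(I)|=O(\sqrt{BL}),\qquad|\xi(I)-\xi(I')|=O(\sqrt{BLd}+L).\tag{9}$$

First fix $I$ and $I'$, allowing $x,x'\in[1/2,2]^J$. The probability that $j$ requests $k$ in exactly one of $I_j$ and $I_j'$ is at most
$$\min\big\{4\hat h_{j,k},\ \lambda_{j,k}|I_j\triangle I_j'|\,e^{-a_{j,k}/2}\big\}=O(d\,\hat h_{j,k}).$$
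So $c_i(I)-c_i(I')$ is a sum of independent terms bounded by 1, with total variance $O(Bd)$. Likewise $c_i(I)$ has variance $O(B)$. Bernstein's inequality gives (9) for this pair except with probability $M^{-K}$, for any prescribed constant $K$.

Now take a time grid of mesh $1/(\Lambda M^8)$. There are $O(LM^9)$ relevant cells, so a union bound covers all pairs with endpoints on the grid. Except with probability $O(LM^{-7})$, no cell contains two requests. In that case, rounding endpoints to the grid changes charges and their means by $O(1)$. It changes $d$ by $O(M^{-8})$, because $\Lambda t_j\ge1$. This proves the claim.

Next consider frames with $\|x-\mathbf 1\|\le\rho$ and $\|x'-\mathbf 1\|\le\rho$, where $\rho\max_iv_i\le1/3$. Put $z=x-x'$ and $\tau=\max_j|r_j-r_j'|$. Then
$$d=O\big(\|z\|+\min\{1,\tau/t_{\min}\}\big),\qquad F(x)-F(x')=Az+O(\rho B\|z\|).$$
Also $\sqrt{BL\|z\|}\le\rho B\|z\|+L/\rho$. So for a small enough constant $\rho$, (9) implies
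$$|c(I)-c(I')-A(x-x')|\le\tfrac\alpha8B\|x-x'\|+O(g(\tau)),\tag{10}$$
where $g(\tau)=L+\sqrt{BL\min\{1,\tau/t_{\min}\}}$.

We record two facts. First, $g\le2\sqrt{BL}$ and $BL\tau/t_{\min}=(B\tau/t_{\max})(RL)$. Hence, for each fixed $\beta>0$,
$$g(\tau)\le\beta B\tau/t_{\max}+O_\beta(D).\tag{11}$$
Second, taking $\tau=0$ in (10) and applying $A^{-1}$ gives
$$\|x-x'\|=O\big((|c(r,tx)-c(r,tx')|+L)/B\big).\tag{12}$$

*Step 3: locating the windows.* We have
$$F(\mathbf 1\pm\rho v/2)=b\pm(\rho B/2)\mathbf 1+O(\rho^2B).$$
Fix $\rho$ small enough that (10) holds and that the last error is at most $\rho B/4$. Define $x_i(r)=W_i(r)/t_i$.

For $\varepsilon_0$ small, Theorem 4.2(a) with $y=8L$ gives $x(r)\ge\mathbf 1-\rho v/2$ on $\mathcal T$, except with probability $O(LM^{-7})$. The first bound in (9) and Proposition 3.1(c) give $x(r)\le\mathbf 1+\rho v/2$ on $\mathcal T$. So there is an event $\mathcal E$, of probability at least $1-M^{-4}$, on which (9) holds and
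$$\|x(r)-\mathbf 1\|\le\rho/2\quad\text{for all }r\in\mathcal T.\tag{13}$$
On $\mathcal E$ the cutoffs are positive throughout $\mathcal T$. So $c(S(r))=c(r,tx(r))$ by (2). Steps 4 and 5 take place on $\mathcal E$.

*Step 4: the charges stay near the allocations.* Let $q(r)=A^{-1}(b-c(S(r)))$. For $u\le r$ in $\mathcal T$, put $z=x(r)-x(u)$. By (10),
$$\|q(r)-q(u)+z\|\le\tfrac\alpha8\|z\|+O(g(r-u)/B).$$
This implies $\|z\|\le2(\|q(r)\|+\|q(u)\|)+O(g(r-u)/B)$. Therefore
$$\|q(r)-q(u)+z\|\le\tfrac\alpha4\big(\|q(r)\|+\|q(u)\|\big)+O(g(r-u)/B).\tag{14}$$

Let $r\in[s-(n+1)T,s]$. We show that there is $u\in[r-T,r]$ with
$$\|q(r)\|\le(1-\alpha)\|q(u)\|+\tfrac\alpha4\big(\|q(r)\|+\|q(u)\|\big)+O(D/B).\tag{15}$$
Choose $i$ with $|q_i(r)|/v_i=\|q(r)\|$.

Suppose first that $q_i(r)\ge0$. Let $u\le r$ be the last time at which list $i$ evicted. Between its evictions, $x_i$ grows at rate $1/t_i$. So $r-u\le t_i$ by (13), and $z_i=(r-u)/t_i$. By (P2) and (8),
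$$q_i(u)/v_i\le(1-\alpha)\|q(u)\|+1/B.$$
Coordinate $i$ of (14) now gives (15), because (11) with a small $\beta$ shows that
$$O(g(r-u)/B)-\frac{r-u}{t_iv_i}\le O(D/B).$$

Suppose instead that $q_i(r)<0$. Put $\tau=C_1t_iD/B$. We claim that, if $C_1$ is a large constant, proxy $i$ has a miss in $(r-\tau,r]$.

If it does not, then every object it requests in that interval belongs to $S_i(r-\tau)$. Take the frame of the lists at time $r-\tau$, and extend its $i$th interval to end at $r$. This leaves all the sets, and hence all the charges, unchanged. For $\varepsilon_0$ small, (10) applies to the two frames. Since $A_{ii}\ge B/v_i$, it gives $\frac78B\tau/(t_iv_i)\le O(g(\tau))$. By (11), this forces $C_1D=B\tau/t_i=O(D)$, which is false for large $C_1$.

Let $u$ be the time of the last such miss. By (P3) and (8), applied to $-q(u)$,
$$-q_i(u)/v_i\le(1-\alpha)\|q(u)\|.$$
Cutoffs never decrease, so $z_i\le\tau/t_i=O(D/B)$. Also $g(r-u)=O(D)$ by (11). Coordinate $i$ of (14) again gives (15).

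Rearranging (15) yields $\|q(r)\|\le(1-\alpha/2)\|q(u)\|+O(D/B)$. We always have $\|q\|\le1$, and $(1-\alpha/2)^n\le1/B$. Iterating $n$ times gives $\|q(r)\|=O(D/B)$ for all $r\in[s-T,s]$. Hence $|c(S(r))-b|=O(D)$. Together with (P2), this proves (b).

Taking $x'=\mathbf 1$ in (12) and using (9), we also get
$$\|x(s)-\mathbf 1\|=O(\sqrt{L/B}).\tag{16}$$

*Step 5: the size of a ripple.* Let $H=0$, and consider a request at $r\in[s-T,s]$. Put $x=x(r-)$. After the insertion and before any eviction, the charges are $c(r,tx)\le b+\mathbf 1$.

Let $x'=x-(m/B)v$, where $m=C_2L$. Then $A(x-x')=m\mathbf 1$, and (10) gives
$$c_i(r,tx')\le b_i+1-\tfrac78m+O(L)\le b_i$$
for a large constant $C_2$. Apply Proposition 3.1(b) on a short interval ending at $r$, with the constant path $\gamma_i=r-t_ix_i'$. It shows that $x(r)\ge x'$.

So every object evicted from list $i$ leaves the $i$th working set when $x_i$ alone is lowered to $x_i'$. Each such object $k$ contributes at least $\ell_k/J$ to the resulting fall in $c_i$. That fall is $O(L)$ by (10). Summing over $i$ proves (c).

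*Step 6: hit probabilities.* Bound (16) alone would give an error of $O(\sqrt{L/B})$. We improve on it by estimating the mean of the windows.

Let $X=x(s)$ on $\mathcal E$, and $X=\mathbf 1$ otherwise. Define $X^{(k)}$ and $\mathcal E^{(k)}$ in the same way, after replacing all requests for object $k$ by an independent copy. Then $X^{(k)}$ has the law of $X$ and is independent of the original requests for $k$.

The replacement changes each working-set charge by at most 1. So on $\mathcal E\cap\mathcal E^{(k)}$, both $c(s,tX)$ and $c(s,tX^{(k)})$ equal $b+O(D)$. By (12), on this event $|X-X^{(k)}|\le\eta$, for a deterministic $\eta=O(D/B)$. We may assume $\eta\le1/6$.

Let $\Pi_k(x)=\{j:k\in V_j((s-t_jx_j,s])\}$ and $p_k=\sum_j\hat h_{j,k}$. Let $\mathcal N_k$ be the event that $\Pi_k(2\cdot\mathbf 1)\ne\emptyset$. It has probability at most $2p_k$.

If $\Pi_k(X)\ne\Pi_k(X^{(k)})$, then one of two things happens. Either, for some $j$, the time since $j$ last requested $k$ is within $\eta t_j$ of $t_jX_j^{(k)}$; or $\mathcal N_k$ occurs and $\mathcal E\cap\mathcal E^{(k)}$ fails. The time in question is exponential with rate $\lambda_{j,k}$ and is independent of $X^{(k)}$. Also $\mathcal N_k$ is independent of $\mathcal E^{(k)}$. Hence
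$$\mathbb P\big(\Pi_k(X)\ne\Pi_k(X^{(k)})\big)\le O(p_kD/B)+\mathbb P(\mathcal E^c\cap\mathcal N_k).\tag{17}$$

Let $Y=\sum_k\ell_k1_{\mathcal N_k}$. Since $\sum_k\ell_kp_k\le JB$, we have $\mathbb EY^2=O(B^2)$. By Cauchy–Schwarz, $\mathbb E[Y;\mathcal E^c]=O(1)$. So the probabilities in (17), weighted by $\ell_k$, sum to $O(D)$.

Object $k$ contributes $\ell_k\psi_i(\Pi_k(x))$ to $c_i(s,tx)$, where $\psi_i(P)=1/|P|$ if $i\in P$ and $\psi_i(P)=0$ otherwise. Therefore
$$\mathbb E\,c_i(s,tX)=\sum_k\ell_k\,\mathbb E\psi_i(\Pi_k(X^{(k)}))+O(D)=\mathbb EF_i(X)+O(D).$$
The left side is $b_i+O(D)$, by Step 4 and the bound $c_i(s,tX)\le Y$. By Taylor's formula and (16), $F(X)=b+A(X-\mathbf 1)+O(L)$. We conclude that
$$\|\mathbb EX-\mathbf 1\|=O(D/B).\tag{18}$$

Finally, for $P\subseteq[J]$ let
$$f(x)=\prod_{j\in P}(1-e^{-a_{j,k}x_j})\prod_{j\notin P}e^{-a_{j,k}x_j}.$$
Its first and second derivatives are $O(1)$ on $[1/2,2]^J$. By (17), the probability that exactly the lists in $P$ hold $k$ at time $s$ is $\mathbb Ef(X)+O(D/B)$. By (16) and (18), this equals $f(\mathbf 1)+O(D/B)$. Summing the absolute errors over $P$ proves (a). ∎

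The case $J=2$ plays no special role here. The discrepancy reported for it in [1] was attributed there to positive association between the lists. Under the hypotheses of Theorem 5.1, both the discrepancy and the association vanish as $L/B\to0$.

### 5.2 Discussion: Zipf popularities

**Proposition 5.2.** Fix $J$, $\beta\in(0,1)$ and exponents $\zeta_1,\dots,\zeta_J\ge0$. Assume the IRM with unit lengths. Let each proxy $i$ rank the objects in its own order, and request the object of rank $m$ at a rate proportional to $m^{-\zeta_i}$. Suppose that its total rate satisfies $\Lambda_i\ge\beta\Lambda$, that $b_i\ge\beta B$, and that $B\le(1-\beta)N$.

Then $\kappa=O(1)$ and $L=O(\log B)$ as $B\to\infty$, uniformly in $N$. If the exponents are all less than 1, or are all equal, then also $R=O(1)$.

**Proof:** Let $m_0=\lfloor(1+\beta)B\rfloor$ and $\theta=\log(1+1/\beta)$. By (4), at most $m_0$ objects have $\sum_ia_{i,k}\ge\theta$. Let $Q_j(m)$ be the rate at which proxy $j$ requests objects of rank greater than $m$. Then
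$$B\ge\varphi_j\ge e^{-\theta}t_jQ_j(m_0),\qquad \beta B\le b_j\le\beta B/2+t_jQ_j(\beta B/2).$$
Since $N-m_0\ge\beta^2B$, comparison of the power sums gives $Q_j(\beta B/2)=O(Q_j(m_0))$. So $\varphi_j$ and $t_jQ_j(m_0)$ are both of order $B$.

This bounds $\kappa$ and shows that $\Lambda t_j$ is of order $B\Lambda_j/Q_j(m_0)$. For given $N$ and $B$, the ratio $\Lambda_j/Q_j(m_0)\ge1$ depends on $j$ only through $\zeta_j$. It is $O(B^{\zeta_j})$ in general and $O(1)$ if $\zeta_j<1$. ∎

For these workloads the error is always $O(\sqrt{\log B/B})$. Without headroom, a request causes $O(\log B)$ evictions with high probability. If the exponents are all less than 1 or all equal, the error is $O(\log B/B)$. In that case, headroom of $O(\log B)$ objects per list removes all ripple evictions over a period of length $T$, with high probability.

## 6. A slow proxy sharing with a fast one

Multiplying all the request rates of one proxy by a constant leaves every $\hat h_{i,k}$ unchanged. The true system behaves differently. A slow proxy must evict whenever a fast one happens to hold few of its objects, and it then takes a long time to refill.

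Let $J=2$ and $H=0$. Take $N$ objects of unit length, with $N$ a multiple of 8. Assume the IRM with
$$\lambda_{1,k}=1,\qquad\lambda_{2,k}=R\ge1,\qquad b_1=b_2=3N/8.$$
The solution of (3) is $t_1=\log2$ and $t_2=(\log2)/R$, so every $\hat h_{i,k}=1/2$. Here $B=3N/4$, $\kappa=3/\log2$, and $L$ is of order $\log(NR)$. A dedicated cache of size $b_1$ has hit probability $3/8$.

**Theorem 6.1.** Let $h_1$ be the steady-state probability that a request of proxy 1 is a hit in this system. There are absolute constants $c,N_0,R_0>0$ such that, for $N\ge N_0$ and $R\ge R_0$,
$$\frac12-h_1\ge c\,\min\left\{\frac RN,\ \sqrt{\frac{\log(2+R/\sqrt N)}N},\ 1\right\}.$$
If also $R\ge3^N$, then $h_1\le3/8+4/N$.

**Proof:** In steady state, each list is an initial segment of its proxy's recency order of all $N$ objects. The two orders are independent uniform permutations, and $Nh_1=\mathbb E|S_1|$. Below, $c_1,c_2,c_3$ and $C_3$ are positive absolute constants.

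Let $\mathcal A_m$ be the first $m$ objects in proxy 1's order at time 0. Let $\mathcal B_m(r)$ be the first $m$ in proxy 2's order at time $r$. Define
$$U(r)=\min\{m:|\mathcal A_m\cup\mathcal B_m(r)|>3N/4\}.$$
Its law does not depend on $r$, and $3N/8<U(r)\le3N/4+1$.

Let $\nu$ be the number of requests by proxy 1 in $(0,u]$. For $r\in[0,u]$, take the first $\min\{U(r)+\nu,N\}$ objects in each order at time $r$. These two sets have equal size, and their union has more than $3N/4$ objects. So each is charged more than $3N/8$. By Proposition 3.1(c), $|S_1(r)|\le U(r)+\nu$. List 1 gains at most $\nu$ further objects by time $u$. Thus, for every $u>0$,
$$Nh_1\le\mathbb E\min_{0\le r\le u}U(r)+2Nu.\tag{19}$$

We need two estimates for $U=U(0)$:
$$\mathbb EU\le N/2+4,\qquad \mathbb E(U-N/2)^+=O(\sqrt N).\tag{20}$$

For the first, let $G_m=N-|\mathcal A_m\cup\mathcal B_m(0)|$. Reveal both orders one position at a time. Then $G_m/(N-m)^2$ is a martingale with initial value $1/N$. Since $G_U\ge N/4-2$, optional stopping and Jensen's inequality give
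$$(N-\mathbb EU)^2\ge N(N/4-2)\ge(N/2-4)^2.$$

For the second, let $m=N/2+j$ with $1\le j\le N/2$. If $U>m$, then the hypergeometric variable $|\mathcal A_m\cap\mathcal B_m(0)|$ exceeds its mean by at least $j-j^2/N\ge j/2$. By Hoeffding's inequality [16], this has probability at most $e^{-j^2/(2N)}$. Summing over $j$ gives the estimate.

*Short fluctuations.* Let $R'=\min\{R,\sqrt N\}$ and $u=\varepsilon R'^2/(NR)$, where $\varepsilon\le1/100$ is a constant to be chosen. Then $Nu\le\varepsilon R'$, and proxy 2 makes on average $\varepsilon R'^2$ requests in $(0,u]$.

By (20) and Markov's inequality for $U-3N/8$, we have $U\le0.7N$ with probability at least $1/2$. Condition on orders at time 0 for which this holds, and put $m=U$. The complement of $\mathcal B_m(0)$ has at least $N/20$ objects inside $\mathcal A_m$ and at least $N/4-2$ outside it.

Let $\mathcal Q=\mathcal B_m(u)\setminus\mathcal B_m(0)$. If $\varepsilon R'^2$ is large, Chebyshev's inequality gives $\varepsilon R'^2/10\le|\mathcal Q|\le2\varepsilon R'^2$ with probability at least $1/2$. Given $|\mathcal Q|$ and $\mathcal B_m(u)\cap\mathcal B_m(0)$, the set $\mathcal Q$ is a uniform subset of the complement of $\mathcal B_m(0)$.

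For $|\mathcal Q|$ in the stated range, $|\mathcal A_m\cup\mathcal B_m(u)|$ is therefore a constant plus a hypergeometric variable with variance of order $\varepsilon R'^2$. By Stirling's formula, its point probabilities are $O(1/(\sqrt\varepsilon R'))$. So its mean distance from $3N/4$ is at least $c_1\sqrt\varepsilon R'$.

The union grows by at most 2 when $m$ grows by 1. So this distance is at most $2|U(u)-m|+2$. Removing the conditioning gives
$$\mathbb E|U(u)-U(0)|\ge2c_2\sqrt\varepsilon R'-1.$$
Since $\mathbb E\min\{U(0),U(u)\}=\mathbb EU-\frac12\mathbb E|U(u)-U(0)|$, inequalities (19) and (20) give
$$Nh_1\le N/2+5-c_2\sqrt\varepsilon R'+2\varepsilon R'.$$
Choose $\varepsilon$ small, and then $R_0$ and $N_0$ large. Then $1/2-h_1$ is at least a constant times $R'/N$. This proves the first bound whenever $R/\sqrt N$ is below any fixed constant.

*Rare fluctuations.* Let $d$ be an integer with $\sqrt N\le d\le N/16$. Put $m=N/2-d$ and $u=d/(8N)$. The interval $(0,u]$ contains $\lfloor uR/2\rfloor$ disjoint blocks of length $2/R$.

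In each block, with probability at least $1/2$, proxy 2 requests at least $N/2$ distinct objects. In that case the set $\mathcal B_m$ at the end of the block is determined by the block and is uniform. Call the block *successful* if, in addition, $|\mathcal A_m\cap\mathcal B_m|<2m-3N/4$. At the end of a successful block, $U(r)\le m$.

The threshold equals $N/4-2d$. The $\lfloor\sqrt N\rfloor$ integers just below it are at least $N/16$ and are within $3d$ of the mean overlap $m^2/N$. Stirling's formula therefore shows that a block is successful with probability at least $c_3e^{-C_3d^2/N}$. Given the orders at time 0, the blocks are independent. So the conditional probability of no success is at most
$$\pi=\exp\left(-c_3\left\lfloor\frac R{16\sqrt N}\right\rfloor e^{-C_3d^2/N}\right).$$
By (19) and (20),
$$Nh_1\le m+\pi\,\mathbb E(U-m)^++d/4\le N/2-3d/4+O(\pi d).$$
Take
$$d=\left\lfloor\min\left\{\sqrt{\frac{N\log(R/\sqrt N)}{2C_3}},\ \frac N{16}\right\}\right\rfloor.$$
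If $R/\sqrt N$ exceeds a large constant, then $d\ge\sqrt N$, and $\pi$ is small enough that $Nh_1\le N/2-d/2$. This completes the proof of the first bound.

Finally, let $R\ge3^N$. Use blocks of the same length, with $m=3N/8+1$ and $u=1/N$. A block with at least $N/2$ distinct requests is successful if $\mathcal A_m$ and $\mathcal B_m$ are disjoint. So each block is successful with probability at least $2^{-N-1}$. For large $N$, the probability of no success is at most $1/N$. Then (19) gives $Nh_1\le m+3$. ∎

In this family, Theorems 5.1 and 6.1 agree within a factor $O(\log N)$ for all $R\ge R_0$. They agree within a constant factor once $R\ge N$. Together they show that, as $N\to\infty$, the error tends to zero if and only if $\log R=o(N)$.

## 7. Summary and Future Work

We compared the LRU-lists of an object-sharing cache with working sets of deterministic length. This gave two-sided bounds for stationary requests that are independent across objects, and an overbooking rule under the IRM.

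Under the IRM with bounded $\kappa$, we bounded the error of the working-set approximation. When $L/B$ is small, we also bounded the size of ripples and found a headroom that removes them with high probability. A two-proxy example showed that a mismatch of eviction times, which the predicted hit probabilities do not reflect, can cause an error of nearly the order that our bound allows.

The constants in Theorem 5.1 have not been optimized, and the theorem says little about allocations as small as those simulated in [1]. It remains open whether the factor $L$ can be removed from the term $RL/B$, and how that finer bound behaves as $J$ grows. We have not shown that the headroom $O(D)$ is necessary, nor found the limiting distribution of the ripple size.

## References

[1] G. Kesidis, N. Alfares, X. Li, B. Urgaonkar, M. Kandemir, and T. Konstantopoulos. On a caching system with object sharing. arXiv:1905.07641, 2019.

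[2] Q. Pu, H. Li, M. Zaharia, A. Ghodsi, and I. Stoica. FairRide: Near-optimal, fair cache sharing. In *Proc. USENIX NSDI*, 2016.

[3] P. J. Denning and S. C. Schwartz. Properties of the working-set model. *Commun. ACM*, 15(3):191–198, 1972.

[4] R. Fagin. Asymptotic miss ratios over independent references. *J. Comput. Syst. Sci.*, 14(2):222–250, 1977.

[5] H. Che, Y. Tung, and Z. Wang. Hierarchical Web caching systems: Modeling, design and experimental results. *IEEE JSAC*, 20(7), 2002.

[6] C. Fricker, P. Robert, and J. Roberts. A versatile and accurate approximation for LRU cache performance. In *Proc. International Teletraffic Congress*, 2012.

[7] B. Jiang, P. Nain, and D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. arXiv:1707.06204, 2017.

[8] F. Olmos, C. Graham, and A. Simonian. Cache miss estimation for non-stationary request processes. *Stochastic Systems*, 8(1):75–90, 2018.

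[9] J. Tan, G. Quan, K. Ji, and N. Shroff. On resource pooling and separation for LRU caching. arXiv:1708.01673, 2017.

[10] A. Bari, G. de Veciana, and G. Kesidis. Fundamentals of caching layered data objects. arXiv:2504.01104, 2025.

[11] N. Gast and B. Van Houdt. TTL approximations of the cache replacement algorithms LRU(m) and h-LRU. *Performance Evaluation*, 117, 2017.

[12] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 18:511–533, 2001.

[13] A. Fey, L. Levine, and Y. Peres. Growth rates and explosions in sandpiles. *J. Stat. Phys.*, 138:143–159, 2010.

[14] J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. *Ann. Probab.*, 9(2):302–308, 1981.

[15] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

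[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
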